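# Optimal Bubble Riding with Finitely Many Traders: Generic Non-Existence of Open-Loop Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangpi and Wang introduced a game in which $N$ traders liquidate an overpriced asset that crashes once their average inventory reaches a threshold. They proved that its mean field version has an equilibrium. We ask whether the $N$-player game, which is posed in pure open-loop strategies, has one. Assume linear price impact, a Lipschitz crash size and a sufficiently wide limit on the selling speed. If the threshold is constant, or Baire generic among strictly increasing thresholds, then for every $N\ge3$ there is no Nash equilibrium, and no $\varepsilon$-Nash equilibrium for small $\varepsilon$. This holds for every horizon and every positive noise level, however small the bubble.

We then measure the failure for pure liquidation: common entry, selling only, a constant threshold, a complete crash, and no permanent impact or exogenous burst. The infimum of the attainable $\varepsilon$ has exact order $N^{-2}$ if traders who expect the bubble to last would on average finish below the threshold. It is exponentially small if they would finish above it. In this specification the weak formulation has an exact equilibrium for every $N$.

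## 1. Introduction

Investors who knowingly hold an overpriced asset face a timing problem. Each wants to sell before the crash, and the crash comes when enough of them have sold. Abreu and Brunnermeier [1] made this tension the basis of a theory of bubble riding. Tangpi and Wang [12] placed it in the optimal execution framework of Almgren and Chriss [2]. Their traders enter at different times and control noisy inventories. The bubble bursts at an exogenous random time, or earlier if the average inventory has fallen to a threshold.

The model in [12] begins as an $N$-player game in the strong, or open-loop, formulation. It is then replaced by a mean field game (MFG) in the weak formulation of Carmona and Lacker [3], for which an equilibrium is constructed. The sequel [13] treats price-dependent entry in the same spirit. Neither paper considers whether the finite game has an equilibrium. One would expect it to. The actions form a compact interval, trading costs are strictly convex, the noise is nondegenerate, and for a small bubble and small permanent impact the players are almost decoupled.

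We show that it typically does not, and the reason is the way traders react to the crash. Suppose that the crowd sells at average speed $f$ just before the burst and at a lower speed $g$ just after it. A trader who holds $\Delta$ fewer shares advances the burst by about $\Delta/(Nf)$. If she holds $\Delta$ more, her open-loop rivals still slow down at the original date, so she delays the burst by about $\Delta/(Ng)$. Her payoff therefore has a convex kink at the very strategy she is supposed to play. Brownian noise does not smooth this kink, because the rivals' change of speed moves with the noise.

Theorem 2.2 turns this picture into a proof for arbitrary adapted controls. It allows varying entry times, exogenous bursts and linear permanent impact, and it requires the threshold to level off at the horizon. Corollary 2.3 deduces non-existence for generic strictly increasing thresholds. The picture also suggests that the best deviation has size $1/N$ and gains order $N^{-2}$. For pure liquidation in which the traders' own selling causes the burst, Theorem 2.4 proves that every profile leaves such a gain and that some profile leaves no more. Proposition 2.5 shows, again for pure liquidation, that the obstruction disappears in the weak formulation.

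Other failures of the strong formulation are known. Buckdahn's zero-sum example, presented in [10, Example 2.1], has no value when the noise is small relative to the horizon. Sun and Yong [11] give a two-player linear-quadratic game with closed-loop equilibria only. Long, Prieur, Tidball and Puzon [9] study strategies that respond to regime switches in deterministic games. On the positive side, Cirant, Jackson and Redaelli [4] show that open-loop and closed-loop equilibria of large games are close under smoothness and semi-monotonicity, and Lacker [8] characterizes limits of approximate open-loop equilibria. We know of no earlier MFG model whose finite games are shown to lack approximate equilibria for every $N\ge3$, with a sharp rate for the gap.

Section 2 states the model and the results. Section 3 proves non-existence, Section 4 obtains the rate, and Section 5 treats the weak formulation. Two technical lemmas are proved in the appendix.

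## 2. The Bubble Riding Model and Main Results

### 2.1. The N-Player Game

We follow [12, Section 2.1] with linear permanent impact. Fix $T,\sigma,\kappa,\phi,c>0$, $\delta\ge0$ and a compact interval $A=[\underline A,\overline A]$ containing $0$. The following random elements are mutually independent: i.i.d. entry times $t^i\in[0,T]$, i.i.d. initial inventories $\iota^i\ge0$, Brownian motions $W^i$, and an exogenous burst time $\tau\in(0,\infty]$. Let $\mathbb G$ be the augmented filtration generated by the $W^i$ and by $\mathbf 1_{\{\tau\le t\}}$, with all $t^i$ and $\iota^i$ known at time $0$. We write $\mathbb E_t$ for conditional expectation given $\mathcal G_t$.

A control of player $i$ is a $\mathbb G$-progressive, $A$-valued process $\alpha^i$ vanishing before $t^i$. Her inventory is zero before entry, and afterwards
$$X^i_t=\iota^i+\int_{t^i}^t\alpha^i_s\,ds+\sigma(W^i_t-W^i_{t^i}).$$
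Let $F^N_t$ be the fraction of players who have entered, and let $\bar X_t,\bar\alpha_t$ be averages over those players. The bubble component of the price is $\gamma_t=\int_0^tb(s,F^N_s)\,ds$. Given a threshold function $\zeta$, the endogenous and actual burst times are
$$\bar\tau=\inf\Big\{t\ge \min_it^i:\ \inf_{\min_it^i\le s\le t}\bar X_s\le\zeta_t\Big\}\wedge T,\qquad\tau^*=\bar\tau\wedge\tau .$$
At $\tau^*$ the price drops by $\beta_{\tau^*}\gamma_{\tau^*}$. Player $i$ minimizes
$$J^i(\boldsymbol\alpha)=\mathbb E\Big[\int_{t^i}^T\!\big(\kappa(\alpha^i_t)^2+\phi(X^i_t)^2-\delta X^i_t\bar\alpha_t\big)dt+c(X^i_T)^2-\int_0^{\tau^*}\!X^i_t\,d\gamma_t+X^i_{\tau^*}\beta_{\tau^*}\gamma_{\tau^*}\Big].$$

**Definition 2.1.** The *regret* of a profile and the *equilibrium gap* of the game are
$$\mathcal R(\boldsymbol\alpha)=\max_i\sup_a\big(J^i(\boldsymbol\alpha)-J^i(a,\boldsymbol\alpha^{-i})\big),\qquad\varepsilon_N=\inf_{\boldsymbol\alpha}\mathcal R(\boldsymbol\alpha).$$
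Here $a$ ranges over the controls of player $i$, and the other control processes are held fixed. A profile is an $\varepsilon$-Nash equilibrium if its regret is at most $\varepsilon$.

### 2.2. Assumptions and Main Results

Put $\ell_t=\beta_t\int_0^tb(s,1)\,ds$. This is the size of a crash at time $t$ when everyone enters at time $0$.

**Assumption (MA).**

1. $\mathbb P(t^1=0)>0$, $\iota^1$ has all moments, and $\tau$ has a bounded deterministic intensity.
2. $b\ge0$ is bounded and measurable, and $\beta:[0,T]\to[0,1]$ is Lipschitz.
3. $0<\ell_T<2\kappa|\underline A|$.
4. $\zeta$ is continuous and nondecreasing, with $0<\zeta_0\le\zeta_T<\mathbb E\iota^1$.

A trader with no inventory who faces an immediate crash at time $T$ wants to sell at speed $\ell_T/(2\kappa)$. The third condition says that the speed limit allows this.

**Theorem 2.2.** *Assume (MA), and that $\zeta_T-\zeta_t=O((T-t)^4)$ as $t\uparrow T$. Then $\varepsilon_N>0$ for every $N\ge3$.*

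The theorem covers constant thresholds, which are used in the simulations of [12]. The MFG existence theorem of [12] concerns strictly increasing thresholds. Let $\mathcal Z$ be the set of strictly increasing thresholds satisfying the fourth condition in (MA). It is a $G_\delta$ subset of $C[0,T]$, hence a Baire space.

**Corollary 2.3.** *Assume the first three conditions in (MA). For every $\zeta$ in a dense $G_\delta$ subset of $\mathcal Z$, we have $\varepsilon_N>0$ for all $N\ge3$. Moreover, given $N\ge3$ and $\zeta_0\in(0,\mathbb E\iota^1)$, we have $\varepsilon_N>0$ for $\zeta_t=\zeta_0+kt$ whenever $k>0$ is small enough.*

To determine the size of the gap we specialize the model.

**Assumption (PL).** In addition to (MA), all players enter at time $0$, $\delta=0$, $\tau=\infty$, $\beta\equiv1$, $\zeta$ is constant, $A=[-L,0]$, and $\gamma_t>0$ for $t>0$.

Let $m^*$ be the expected terminal inventory of a single trader who minimizes her cost with the burst time fixed at $T$. It depends on neither $N$ nor $\zeta$.

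**Theorem 2.4.** *Assume (PL). There is $C>0$ such that, for all $N\ge3$:*

1. *if $m^*<\zeta$, then $C^{-1}N^{-2}\le\varepsilon_N\le CN^{-2}$;*
2. *if $m^*>\zeta$, then $0<\varepsilon_N\le Ce^{-N/C}$.*

In the weak formulation [12, Section 6.3], controls are functionals of the inventory paths and act through a change of measure. The rivals of a deviating player then respond to the burst that actually occurs.

**Proposition 2.5.** *Under (PL), the weak formulation has an exact Nash equilibrium for every $N$.*

## 3. Non-Existence for Fixed $N$: Proof of Theorem 2.2

The event that all players enter at time $0$ belongs to $\mathcal G_0$ and has positive probability. A player may deviate on this event alone, so it suffices to treat common entry at time $0$. We assume this from now on and write $b_t=b(t,1)$. We also let $\pi(p)$ be the projection of $-p/(2\kappa)$ on $A$, which minimizes $\kappa a^2+pa$ over $A$.

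### 3.1. Preliminaries

Itô's formula, applied to $c(X^i_t)^2$ and to $\ell_tX^i_t$, gives
$$J^i=\text{const}+\mathbb E\int_0^T\mathcal L^i_t\big(X^i_t,\alpha^i_t,\mathbf 1_{\{t<\tau^*\}}\big)\,dt,\tag{3.1}$$
where, with $c'=2c-\delta/N$,
$$\mathcal L^i_t(x,a,\chi)=\kappa a^2+c'xa+\phi x^2-\frac\delta Nx\sum_{j\ne i}\alpha^j_t+\chi\big(\ell_ta+(\dot\ell_t-b_t)x\big).$$

For a constant threshold we call $Z_t=\sum_jX^j_t-N\zeta$ the *cushion*. The next lemma limits a player's influence on the time at which it is exhausted.

**Lemma 3.1.** *Let $Y_t=y+\int_0^t\mu_s\,ds+\sigma\sqrt NB_t$, where $y\ge0$, $B$ is a Brownian motion and $\mu\le N\overline A$. The first zero $T_0$ of $Y$ satisfies*
$$\mathbb E[T_0\wedge h]\le\omega(h)\,y,\qquad\omega(h):=\frac2\sigma\sqrt{\frac hN}+\frac{2\overline Ah}{\sigma^2}.$$
*Consequently, if the threshold is constant and two profiles agree before a time $t_0$, their burst times satisfy*
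$$\mathbb E|\tau^*-\tilde\tau^*|\le\omega(T-t_0)\,\mathbb E\int_0^{\tau^*\wedge\tilde\tau^*}\sum_j|\alpha^j_t-\tilde\alpha^j_t|\,dt.\tag{3.2}$$

*Proof.* By comparison we may take $\mu=N\overline A$. The law of the minimum of Brownian motion with drift gives
$$\mathbb P(T_0>t)\le \frac y{\sigma\sqrt{Nt}}+\frac{2\overline Ay}{\sigma^2},$$
and we integrate over $[0,h]$. If the two burst times differ, the earlier is at least $t_0$. At that time one cushion is zero and the other is at most the integral in (3.2). Apply the first claim conditionally. ∎

The lemma also holds conditionally on $\mathcal G_{t_0}$ and on $\tau$, since the increments of the $W^j$ after $t_0$ are independent of both.

### 3.2. Proof of Theorem 2.2

Fix $N\ge3$ and suppose that $\varepsilon_N=0$. We examine a short final window $[t_0,T]$, where $t_0=T-h$. Constants may depend on $N$ but not on $h$. An event is *negligible* if its probability is $O(h^n)$ for every $n$. The proof has four steps: we localize, identify the controls, derive an inequality from two opposite deviations, and show that this inequality fails.

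*Step 1: Localization.* Let $x_1=x_2=0$ and $x_j=N\zeta_T/(N-2)$ for $j\ge3$. Define pre-burst and post-burst speeds by
$$a_j^+=\pi(c'x_j+\ell_T),\qquad a_j^-=\pi(c'x_j).$$
By (MA), $a_1^+=-\ell_T/(2\kappa)$ is interior to $A$. Since $\pi$ is nonincreasing and $x_2=0$,
$$\lambda:=\sum_{j\ge2}(a_j^--a_j^+)>0.\tag{3.3}$$
Consider the event
$$E_h=\Big\{\tau>t_0,\ \ \min_{s\le t_0}\bar X_s>\zeta_T,\ \ X^j_{t_0}-x_j\in[\sqrt h,2\sqrt h]\text{ for all }j\Big\}.$$
It has positive probability when all controls vanish. The Girsanov densities that remove the drifts are bounded in $L^2$. By the Cauchy–Schwarz inequality, $\mathbb P(E_h)$ therefore has a positive lower bound over all profiles.

Choose a profile with regret at most $h^5\,\mathbb P(E_h)$. From now on we condition on $E_h$ and regard the game as played on $[t_0,T]$. The regret in this game is at most $h^5$.

Outside a negligible event, whatever the controls,
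$$|X^j_t-x_j|\le Ch^{2/5}\quad\text{for all }j\text{ and }t\in[t_0,T].\tag{3.4}$$
The inventories have bounded moments, so negligible events contribute $O(h^n)$ to every cost. We omit these contributions.

The time $\bar\tau$ lies between the first passages of $\bar X$ at $\zeta_T$ and at $\zeta_{t_0}$, both capped at $T$. By Lemma 3.1 and (3.1), replacing the threshold by the constant $\zeta_T$ changes every cost by $O(h^{1/2}h^4)$. We make this replacement. The regret is then $O(h^{9/2})$.

*Step 2: Identifying the controls.* Let $\hat a^j_t=a_j^+$ for $t<\tau^*$ and $\hat a^j_t=a_j^-$ otherwise. Set
$$B_j=\{|\alpha^j-\hat a^j|>h^{1/4}\},\qquad d_j=\mathbb E\int_{t_0}^T|\alpha^j_t-\hat a^j_t|\mathbf 1_{B_j}\,dt.$$
Let player $j$ switch to $\hat a^j$ on $B_j$. We change the three arguments of $\mathcal L^j$ in turn.

- By strong convexity and (3.4), changing $a$ lowers her cost by at least $(\kappa h^{1/4}-Ch^{2/5})d_j$.
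- Changing $x$ raises it by at most $Chd_j$.
- By (3.2), changing $\chi$ raises it by at most $C\sqrt h\,d_j$.

Hence $d_j=O(h^{17/4})$.

Now form a new profile. Project each $\alpha^j$ on $A\cap[a_j^+-h^{1/4},a_j^++h^{1/4}]$ until the new profile's own burst time. After that time, project it on the corresponding interval around $a_j^-$.

Except between the old and new burst times, control $j$ changes by at most $|\alpha^j-\hat a^j|\mathbf 1_{B_j}$. By (3.2), the two profiles are thus $O(h^{17/4})$ apart in $L^1$. By (3.1) and (3.2), each cost is Lipschitz in the $L^1$ norm of the profile. We may therefore assume that
$$|\alpha^j_t-\hat a^j_t|\le h^{1/4}\text{ everywhere},\qquad\text{and the regret is }O(h^{17/4}).\tag{3.5}$$

*Step 3: Two deviations.* Let $r=h^3$ and $t_1=t_0+h^{3/2}$, and put
$$v_t=h^{3/2}\mathbf 1_{\{t_0\le t<t_1\wedge\tau^*\}},\qquad\Delta_t=\int_{t_0}^tv_s\,ds\le r.$$
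For small $h$, both $\alpha^1\pm v$ take values in $A$. Player 1 has the following deviations.

- *Down.* She uses $\alpha^1-v$ until the resulting burst time $\tau^\downarrow\le\tau^*$, then $0$ on $S^\downarrow=[\tau^\downarrow,\tau^*)$, then $\alpha^1$.
- *Up.* She uses $\alpha^1+v$ until $\tau^*$, then $a_1^+$ until the resulting burst time $\tau^\uparrow\ge\tau^*$, then $\alpha^1$. Put $S^\uparrow=[\tau^*,\tau^\uparrow)$.

By (3.2), both intervals have expected length $O(h^{7/2})$.

Let $J^\pm$ be the value of (3.1) at the control $\alpha^1\pm v$ with $\tau^*$ left unchanged. Since $\mathcal L^1$ is quadratic,
$$J^++J^--2J^1=2\,\mathbb E\int_{t_0}^T(\kappa v_t^2+c'\Delta_tv_t+\phi\Delta_t^2)\,dt=O(h^{9/2}).$$
Define
$$\psi_t(x)=\frac{\ell_T^2}{4\kappa}+(b_t-\dot\ell_t-c'a_1^+)\,x.$$
This is, to the order we need, the value to player 1 of one more unit of bubble time. Indeed, completing squares shows that for $|x|\le Ch^{2/5}$ and all $a\in A$,
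$$\begin{aligned}\mathcal L^1_t(x,a_1^+,1)-\mathcal L^1_t(x,a,0)&\le-\psi_t(x)+Ch^{4/5},\\ \mathcal L^1_t(x,0,0)-\mathcal L^1_t(x,a,1)&\le\psi_t(x)+Ch^{4/5}.\end{aligned}$$
We use the first inequality on $S^\uparrow$ and the second on $S^\downarrow$, at a total error $O(h^{4/5+7/2})$. Outside these intervals the deviations equal $\alpha^1\pm v$. Their inventories differ from $X^1\pm\Delta$ by at most a constant times the length of the interval, which costs $O(h\cdot h^{7/2})$.

By (3.5), neither deviation gains more than $Ch^{17/4}$. Adding the two resulting inequalities gives
$$\mathbb E\int_{S^\uparrow}\psi_t(X^1_t)\,dt-\mathbb E\int_{S^\downarrow}\psi_t(X^1_t)\,dt\le Ch^{17/4}.\tag{3.6}$$

*Step 4: The kink.* We show that the left side of (3.6) is at least a positive multiple of $h^4$. The event $\{\tau\le T\}$ has probability $O(h)$. By the conditional form of (3.2) it contributes $O(h^{9/2})$, so we may condition on $\{\tau>T\}$.

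Let $Y$ start from $z=Z_{t_0}\in[N\sqrt h,2N\sqrt h]$ and solve $dY_t=\mu_t\,dt+\sigma\sum_jdW^j_t$. Here $\mu_t=\sum_j\alpha^j_t$ before $\tau^*$, and $\mu_t=a_1^++\sum_{j\ge2}\alpha^j_t$ afterwards. Let $T_y$ be the hitting time of $y$ by $Y$. With $\mu=\sum_ja_j^+$, (3.5) gives
$$\mu_t=\mu+\lambda\mathbf 1_{\{t\ge T_0\}}+O(h^{1/4}).$$
The event $\{T_r\le t_1\}$ is negligible. Outside it, $\tau^\downarrow,\tau^*,\tau^\uparrow$ are $T_r,T_0,T_{-r}$, capped at $T$. The quantity to estimate is therefore
$$\int_{t_0}^T\mathbb E[\psi_t(X^1_t)\,\Xi_t]\,dt,\qquad\Xi_t=\mathbf 1_{\{t<T_{-r}\}}-2\cdot\mathbf 1_{\{t<T_0\}}+\mathbf 1_{\{t<T_r\}}.$$

Let $\mathbb Q$ be the measure under which the processes
$$B^j_t=W^j_t-W^j_{t_0}+\int_{t_0}^t\frac{\mu_s}{N\sigma}\,ds$$
are independent Brownian motions. Then $Y=z+\sigma\sum_jB^j$, and the density process of $\mathbb P$ with respect to $\mathbb Q$ is
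$$D_t=\exp\Big(\int_{t_0}^t\frac{\mu_s}{N\sigma^2}\,dY_s-\int_{t_0}^t\frac{\mu_s^2}{2N\sigma^2}\,ds\Big).$$
Outside a $\mathbb Q$-negligible event, all $|B^j|$ are at most $h^{2/5}$, and the integral against $dY$ of the $O(h^{1/4})$ term is at most $h^{3/5}$ in absolute value. Also $X^1_t=X^1_{t_0}+\sigma B^1_t+O(h)$. With $k_0=\ell_T^2/(4\kappa N\sigma^2)$, we obtain
$$\psi_t(X^1_t)D_t=\big[\psi_t(X^1_{t_0}+\sigma B^1_t)+k_0\mu(Y_t-z)\big]+k_0\lambda Y_t\mathbf 1_{\{t\ge T_0\}}+O(h^{3/5}).\tag{3.7}$$
By Lemma 3.1, $\int_{t_0}^T\mathbb E^{\mathbb Q}|\Xi_t|\,dt=O(h^{7/2})$. The remainder in (3.7) thus contributes $O(h^{41/10})$.

Condition on $\mathcal G_{t_0}$, and let $\Phi$ be the standard normal distribution function. The reflection principle and optional stopping give
$$p(y):=\mathbb Q(T_y>t)=2\Phi\Big(\frac{z-y}{\sigma\sqrt{N(t-t_0)}}\Big)-1,\qquad\mathbb E^{\mathbb Q}[Y_t;T_y>t]=z-y\,(1-p(y)).$$
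For $|y|\le r$ we have $z-y\ge\sqrt h$. Both expressions then have second derivative $O(1/h)$ in $y$, uniformly in $t$.

Given the path of $Y$, the conditional mean of $\sigma B^1_t$ is $(Y_t-z)/N$. The bracket in (3.7) can therefore be replaced by an affine function of $Y_t$ with bounded coefficients. Its expectation against $\Xi_t$ is a second difference with step $r$, of size $O(r^2/h)$. So the bracket contributes $O(h^6)$.

For the remaining term, the same formula gives
$$\mathbb E^{\mathbb Q}\big[Y_t\mathbf 1_{\{t\ge T_0\}}\Xi_t\big]=\mathbb E^{\mathbb Q}[Y_t;\,T_0\le t<T_{-r}]=r\,(1-p(-r)).$$
This is nonnegative, and it is at least $c_0r$ when $t-t_0\ge h/2$, for some $c_0>0$. By (3.3), the left side of (3.6) is at least $c_1h^4-Ch^{41/10}$ with $c_1>0$. This contradicts (3.6) for small $h$. ∎

**Remark 3.2.** The restriction $N\ge3$ was used only to choose the $x_j$ and obtain (3.3). For $N=2$, take $x_1=0$ and $x_2=2\zeta_T$. The conclusion then holds provided $\underline A<-(2c-\delta/2)\zeta_T/\kappa\le\overline A$.

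### 3.3. Proof of Corollary 2.3

For $t<T$ we have $\{\bar\tau>t\}=\{\min_{s\le t}\bar X_s>\zeta_t\}$. Without drift, this minimum has a density bounded by $C/\sqrt t$. Girsanov's theorem and the Cauchy–Schwarz inequality show that the burst times for two thresholds satisfy
$$\mathbb E|\bar\tau-\bar\tau'|\le C\|\zeta-\zeta'\|_\infty^{1/2},$$
uniformly over profiles. By (3.1), the costs differ by at most $C\|\zeta-\zeta'\|_\infty^{1/4}$. The gap of the common-entry game is therefore continuous in $\zeta$. Together with Theorem 2.2, this proves the second assertion.

Given $\zeta\in\mathcal Z$, replace it on $[T-1/n,T]$ by
$$\zeta_T-(\zeta_T-\zeta_{T-1/n})\,n^4(T-t)^4.$$
These thresholds belong to $\mathcal Z$, converge to $\zeta$, and satisfy the hypothesis of Theorem 2.2. For each $N\ge3$, the gap is thus positive on an open dense subset of $\mathcal Z$. Take the intersection over $N$. ∎

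## 4. The Size of the Gap: Proof of Theorem 2.4

Assume (PL). In this section constants do not depend on $N$, and $\|\cdot\|$ is the norm of $L^2(dt\otimes\mathbb P)$. Since $\overline A=0$, we have $\omega(T)=O(N^{-1/2})$.

### 4.1. Preliminaries and Regularity Results

For a stopping time $\theta\le T$ and a control $a$ of player $i$ with inventory $X$, put
$$\Gamma^i(a,\theta)=\mathbb E\Big[\int_0^T(\kappa a_t^2+\phi X_t^2)\,dt+cX_T^2+\int_0^\theta\gamma_ta_t\,dt\Big].$$
Integration by parts gives $J^i(\boldsymbol\alpha)=\Gamma^i(\alpha^i,\bar\tau)$. Since $-L\le a\le0$,
$$\Gamma^i(a,\theta')\ge\Gamma^i(a,\theta)-L\gamma_T\,\mathbb E(\theta'-\theta)^+.\tag{4.1}$$
The functional $\Gamma^i(\cdot,\theta)$ is strongly convex. It has a unique minimizer $\alpha^{i,\theta}$, with inventory $X^{i,\theta}$, and
$$\Gamma^i(a,\theta)\ge\Gamma^i(\alpha^{i,\theta},\theta)+\kappa\|a-\alpha^{i,\theta}\|^2.\tag{4.2}$$
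By Jensen's inequality and uniqueness, $\alpha^{i,T}$ depends only on $(\iota^i,W^i)$. Hence the $X^{i,T}$ are i.i.d., and $m^*=\mathbb EX^{1,T}_T$.

Let $V(t,x)$ be the value function of the liquidation problem with no bubble. Put $u=V_x$ and $H(p)=\min_{a\in A}(\kappa a^2+pa)$, so that $H'=\pi$.

**Lemma 4.1.** *The functions $V$ and $u$ are continuous on $[0,T]\times\mathbb R$ and of class $C^{1,2}$ for $t<T$. They satisfy*
$$V_t+\tfrac{\sigma^2}2V_{xx}+H(u)+\phi x^2=0,\qquad u_t+\tfrac{\sigma^2}2u_{xx}+\pi(u)u_x+2\phi x=0.$$
*Moreover $0\le u_x\le C$ and $|u(t,x)-(2c+2\phi(T-t))x|\le C$.*

Define the feedback speeds and the flow value of the bubble by
$$a^+(t,x)=\pi(u+\gamma_t),\qquad a^-(t,x)=\pi(u),\qquad\psi(t,x)=H(u)-H(u+\gamma_t).$$
These functions are bounded, uniformly continuous, and Lipschitz in $x$. Also $\psi\ge0$, and $\psi(t,x)=L\gamma_t$ for all sufficiently large $x$. Put
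$$\mathcal K(a,\theta)=\mathbb E\Big[\int_0^\theta(\kappa a_t^2+\gamma_ta_t+\phi X_t^2)\,dt+V(\theta,X_\theta)\Big].$$
For $\theta\le\theta'$, Itô's formula yields
$$\Gamma^i(a,\theta)\ge\mathcal K(a,\theta),\qquad\mathcal K(a,\theta')\ge\mathcal K(a,\theta)-\mathbb E\int_\theta^{\theta'}\psi(t,X_t)\,dt.\tag{4.3}$$
The first inequality is an equality exactly when $a$ follows the feedback $a^-$ after $\theta$. The second is an equality when $a$ follows $a^+$ on $[\theta,\theta')$.

For any profile, define the fast and slow average selling speeds
$$f_t=-\frac1N\sum_ja^+(t,X^j_t),\qquad g_t=-\frac1N\sum_ja^-(t,X^j_t).$$

**Lemma 4.2.**

1. *Given $t_*,d,M>0$, there is $p_0>0$ with the following property. For every profile, $t\in[t_*,T]$ and $|x|\le M$, the events $\{|X^j_t-x|\le d\}$, $j\le N$, contain independent events of probability at least $p_0$.*
2. *There are $t_1\in(0,T/2)$ and $\varrho\in(0,1)$ such that the event $G$ defined by the three conditions below satisfies $\mathbb P(G^c)=O(N^{-n})$ for every $n$, uniformly over profiles:*
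   - *$Z_t>1$ for $t\le2t_1$;*
   - *$|X^j_t-X^j_s|\le N^{-1/10}$ for all $j$ whenever $|t-s|\le N^{-1/4}$;*
   - *$g_t\ge\varrho$ and $f_t\ge g_t+\varrho$ for $t\in[t_1,T]$.*

Both lemmas are proved in the appendix. The next one constructs an equilibrium among traders who ignore their influence on the burst. It adapts the exchange argument and monotone iteration of supermodular games [5, 14].

**Lemma 4.3.** *If $\theta\le\theta'$, then $X^{i,\theta}\le X^{i,\theta'}$ on $[0,\theta]$. Moreover, some stopping time $\theta$ is the burst time of the profile $(\alpha^{i,\theta})_{i\le N}$.*

*Proof.* The difference $Y=X^{i,\theta}-X^{i,\theta'}$ is Lipschitz in time. Let $D_t=Y_t^+$ for $t\le\theta$, and $D_t=\min_{\theta\le s\le t}Y_s^+$ afterwards. Then $0\le D\le Y^+$, and $\dot D\in\{0,\dot Y\}$ almost everywhere.

Replace the two controls by $\alpha^{i,\theta}-\dot D$ and $\alpha^{i,\theta'}+\dot D$. At each time this either exchanges the controls or leaves them alone. The new inventories lie between the old ones and have the same sum. So the sum of the quadratic costs does not increase. The linear terms change by $\mathbb E\int_\theta^{\theta'}\gamma_t\dot D_t\,dt\le0$. Uniqueness of the minimizers forces $D=0$.

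Next let $\theta_0=T$, and let $\theta_{n+1}$ be the burst time of $(\alpha^{i,\theta_n})_i$. If $\theta_{n+1}\le\theta_n$, the first assertion gives $\theta_{n+2}\le\theta_{n+1}$. Hence $\theta_n$ decreases to a stopping time $\theta$. By (4.1) and (4.2), $\alpha^{i,\theta_n}\to\alpha^{i,\theta}$ in $L^2$. By (3.2), the burst times converge too. ∎

### 4.2. The Upper Bounds

Take the profile of Lemma 4.3. By (4.3), all players follow $a^-$ after $\theta$. Suppose that player $i$ deviates to $a$, producing the burst time $\theta'$, and put $d=\|a-\alpha^{i,\theta}\|$.

On $\{\theta'>\theta\}$, the new cushion at time $\theta$ is at most $\int_0^T|a_t-\alpha^{i,\theta}_t|\,dt$. Its drift on $[\theta,\theta')$ is always nonpositive, and on $G$ it is at most $L-N\varrho$. For large $N$, optional stopping gives
$$\mathbb E(\theta'-\theta)^+\le Cd/N+T\,\mathbb P(G^c).$$
By (4.1) and (4.2), her gain is at most $Cd/N-\kappa d^2+C\,\mathbb P(G^c)\le CN^{-2}$. This proves the upper bound in part 1.

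Now let $m^*>\zeta$ and take the profile $(\alpha^{i,T})_i$. By (4.1) and (4.2), its regret is at most $C\,\mathbb P(\bar\tau<T)$. The drifts are nonpositive, so with $\bar W=N^{-1}\sum_jW^j$,
$$\min_{t\le T}\bar X_t\ge\bar X_T-2\sigma\sup_{t\le T}|\bar W_t|.$$
The variables $X^{j,T}_T\ge-LT+\sigma W^j_T$ are i.i.d. with mean $m^*$. Chernoff bounds give $\mathbb P(\bar\tau<T)\le Ce^{-N/C}$. Together with Theorem 2.2, this proves part 2.

### 4.3. The Lower Bound

Let $m^*<\zeta$. By Theorem 2.2, it suffices to show that $\liminf N^2\varepsilon_N>0$. Suppose instead that, along a subsequence, there are profiles with regret $\varepsilon=o(N^{-2})$. Choose $\eta=\eta_N\to0$ so slowly that
$$\eta\ge N^{-1/10},\qquad\varepsilon=o(\eta^3N^{-2}).$$
Put $h=N^{-1/4}$ and $K=\eta\sqrt N$.

*Step 1: Identifying the controls.* Fix a player and drop her index. Define
$$p_t=\mathbb E_t\Big[2\phi\int_t^TX_s\,ds+2cX_T\Big],\qquad\hat\alpha_t=\pi(p_t+\gamma_t\mathbf 1_{\{t<\bar\tau\}}).$$
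With $C_0=\kappa+\phi T^2+cT$, every admissible perturbation $\xi$ satisfies
$$\Gamma(\alpha+\xi,\bar\tau)-\Gamma(\alpha,\bar\tau)\le\mathbb E\int_0^T(2\kappa\alpha_t+p_t+\gamma_t\mathbf 1_{\{t<\bar\tau\}})\,\xi_t\,dt+C_0\|\xi\|^2.$$
Let $B=\{|\hat\alpha-\alpha|>\eta\}$ and $d=\mathbb E\int_0^T|\hat\alpha-\alpha|\mathbf 1_B\,dt$. Take $\xi=(\kappa/C_0)(\hat\alpha-\alpha)\mathbf 1_B$. By the variational inequality defining $\hat\alpha$, the right side is at most $-\kappa^2\eta d/C_0$. By (3.2), the change of burst time costs at most $CN^{-1/2}d$. Hence $d\le C\varepsilon/\eta$.

Put $q_t=p_t-u(t,X_t)$. Since $\pi$ is nonincreasing and Lipschitz,
$$\hat\alpha_t-\pi(u(t,X_t))=-k_t\,(q_t+\gamma_t\mathbf 1_{\{t<\bar\tau\}}),\qquad0\le k_t\le1/(2\kappa).$$
By Lemma 4.1, $q$ has drift $-(\alpha-\pi(u))u_x$, and $q_T=0$. Solving this linear backward equation gives
$$q_t=\mathbb E_t\int_t^Te^{-\int_t^sku_x}\,u_x\,\big(\alpha_s-\hat\alpha_s-k_s\gamma_s\mathbf 1_{\{s<\bar\tau\}}\big)\,ds.$$
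Write $-\Theta_t$ for the contribution of the last term in the parentheses. Then $0\le\Theta_t\le\gamma_T$. Moreover $\Theta_t=0$ for $t\ge\bar\tau$, and Lemma 3.1 gives $\Theta_t\le CZ_t/\sqrt N$ for $t<\bar\tau$. Restoring the index, we obtain
$$\big|\alpha^j_t-\pi\big(u(t,X^j_t)+\gamma_t\mathbf 1_{\{t<\bar\tau\}}-\Theta^j_t\big)\big|\le C\eta+e^j_t,\tag{4.4}$$
where $e^j\ge0$ and $\mathbb E\int_0^Te^j_t\,dt\le C\varepsilon/\eta$.

Let $w_t=-\bar\alpha_t\ge0$ and $e_t=N^{-1}\sum_je^j_t+\mathbf 1_{G^c}$. Then $\mathbb E\int_0^Te_t\,dt=o(\eta^2N^{-2})$, and
$$\begin{aligned}|w_t-f_t|&\le C\eta+e_t&&\text{if }t<\bar\tau\text{ and }Z_t\le K,\\ |w_t-g_t|&\le C\eta+e_t&&\text{if }t\ge\bar\tau.\end{aligned}\tag{4.5}$$

*Step 2: The burst precedes the horizon.* Choose $t_2<T$ with $\mathbb EX^{1,T}_{t_2}<\zeta$. Player $j$ can deviate to $\alpha^{j,\bar\tau}$, so (3.2) and (4.2) give
$$\|\alpha^j-\alpha^{j,\bar\tau}\|^2\le C(\varepsilon+N^{-1/2}).$$
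By Lemma 4.3, on $\{\bar\tau>t_2\}$ we have
$$\zeta<\bar X_{t_2}\le\frac1N\sum_jX^{j,T}_{t_2}+o_{\mathbb P}(1).$$
The law of large numbers yields $\mathbb P(\bar\tau>t_2)\to0$.

*Step 3: Two deviations.* Fix $r\in(0,1)$ and put
$$v_t=\frac rN\operatorname{dist}(\alpha^1_t,\{-L,0\})\,\mathbf 1_{\{t\le t_1\}},\qquad\Delta_t=\int_0^tv_s\,ds\le \frac CN.$$

- *Down.* Player 1 uses $\alpha^1-v$ until the resulting burst time $\theta\le\bar\tau$, then the feedback $a^-$.
- *Up.* She uses $\alpha^1+v$ until $\bar\tau$, then the feedback $a^+$ until the resulting burst time $\theta'\ge\bar\tau$, then $a^-$. Call her inventory $X'$.

Set
$$I^\downarrow=\mathbb E\int_\theta^{\bar\tau}\psi(t,X^1_t-\Delta_t)\,dt,\qquad I^\uparrow=\mathbb E\int_{\bar\tau}^{\theta'}\psi(t,X'_t)\,dt.$$
By (4.3), the two deviations cost at most $\mathcal K(\alpha^1-v,\bar\tau)+I^\downarrow$ and $\mathcal K(\alpha^1+v,\bar\tau)-I^\uparrow$, whereas $J^1\ge\mathcal K(\alpha^1,\bar\tau)$. Since $V_{xx}\le C$, adding the two regret inequalities gives
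$$I^\uparrow-I^\downarrow\le2\varepsilon+Cr^2N^{-2},\tag{4.6}$$
with $C$ independent of $r$. Below we abbreviate $\psi_t=\psi(t,X^1_t)$.

*Step 4: The loss from an earlier burst.* Let $\varsigma$ be the first time after $\theta$ at which $Z=K$, capped at $\bar\tau$. On $\{\theta<\bar\tau\}$ we have $Z_\theta=\Delta_\theta$. Optional stopping gives
$$N\,\mathbb E_\theta\int_\theta^\varsigma w_t\,dt\le\Delta_\theta.\tag{4.7}$$
For large $N$, (4.5) and the definition of $G$ imply $w_t\ge\varrho-e_t$ on $[\theta,\varsigma)$. Hence $\mathbb E[\varsigma-\theta]=O(N^{-2})$.

We next discard long or high excursions. Itô's formula, applied to $(t-\theta)Z_t$, $Z_t^2$ and $((Z_t-K/2)^+)^2$, gives
$$\begin{aligned}N\,\mathbb E\int_\theta^\varsigma(t-\theta)w_t\,dt&\le K\,\mathbb E[\varsigma-\theta],\\ 2N\,\mathbb E\int_\theta^\varsigma Z_tw_t\,dt&\le\mathbb E\Delta_\theta^2+N\sigma^2\,\mathbb E[\varsigma-\theta],\\ (K/2)^2\,\mathbb P(\varsigma<\bar\tau)&\le N\sigma^2\,\mathbb E\int_\theta^\varsigma\mathbf 1_{\{Z_t>K/2\}}\,dt.\end{aligned}$$
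Use $w\ge\varrho-e$ in the first two inequalities. Since $K/(Nh)\to0$ and $1/K=o(\eta^2)$, we get
$$\mathbb E\int_\theta^\varsigma\mathbf 1_{\{t>\theta+h\}}\,dt=o(N^{-2}),\qquad\mathbb E\int_\theta^\varsigma\mathbf 1_{\{Z_t>K/2\}}\,dt=o(\eta^2N^{-2}).$$
The third inequality then gives $\mathbb P(\varsigma<\bar\tau)=o(N^{-2})$. Up to $o(N^{-2})$, only the interval $[\theta,\varsigma\wedge(\theta+h))$ contributes to $I^\downarrow$.

On this interval, uniform continuity and (4.5) yield
$$\psi(t,X^1_t-\Delta_t)\le\frac{\psi_\theta}{f_\theta\vee\varrho}\,w_t+o(1)+Ce_t,$$
where $o(1)$ is deterministic. Integrate and apply (4.7). Since $\mathbb E[\bar\tau-\theta]=O(N^{-2})$, we may then replace $\theta$ by $\bar\tau$ in the ratio. This gives
$$I^\downarrow\le\frac1N\,\mathbb E\Big[\Delta_{t_1}\frac{\psi_{\bar\tau}}{f_{\bar\tau}};\,G\Big]+o(N^{-2}).\tag{4.8}$$

*Step 5: The gain from a later burst.* Work on the event $\{t_1\le\bar\tau\le t_2\}$, whose probability tends to one. Under the up deviation, the cushion $Y$ equals $\Delta_{t_1}$ at time $\bar\tau$. Its drift is $-Nw'_t$, where $w'\ge0$ and $|w'-w|\le L/N$.

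Let $\varsigma'=\theta'\wedge(\bar\tau+h)$. By (4.5), $w'\ge\varrho/2-e$ after $\bar\tau$. As in Step 4, the interval $[\bar\tau,\varsigma')$ has expected length $O(N^{-2})$.

Apply Itô's formula to $\varphi(Y)$, where $\varphi(y)=\sqrt N(1-e^{-y/\sqrt N})$. For large $N$, either $Y_{\varsigma'}=0$ or $\varsigma'=\bar\tau+h$. So $\varphi(Y_{\varsigma'})\le\sqrt N(\varsigma'-\bar\tau)/h$. Also $0\le\varphi'\le1$ and $|\varphi''|\le N^{-1/2}$ on $[0,\infty)$. Therefore
$$(1-o(1))\,\Delta_{t_1}\le\varphi(\Delta_{t_1})\le N\,\mathbb E_{\bar\tau}\int_{\bar\tau}^{\varsigma'}\big(w'_t+CN^{-1/4}\big)\,dt.$$
On $[\bar\tau,\varsigma')$, uniform continuity and (4.5) yield
$$\psi(t,X'_t)\ge\frac{\psi_{\bar\tau}}{g_{\bar\tau}\vee\varrho}\big(w'_t+CN^{-1/4}\big)-o(1)-Ce_t.$$
Since $\psi\ge0$, the rest of $[\bar\tau,\theta')$ can be dropped. We obtain
$$I^\uparrow\ge\frac1N\,\mathbb E\Big[\Delta_{t_1}\frac{\psi_{\bar\tau}}{g_{\bar\tau}};\,G\Big]-o(N^{-2}).\tag{4.9}$$

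*Step 6: Conclusion.* We claim that, for large $N$,
$$\mathbb E[\Delta_{t_1}\psi_{\bar\tau};\,G]\ge c_0r/N,\tag{4.10}$$
with $c_0>0$ independent of $r$.

For $t\in[t_1/2,t_1]$, choose $y_t$ with $u(t,y_t)+\gamma_t=\kappa L+\gamma_T/2$. These points exist and are bounded, by Lemma 4.1. Recall that $0\le\Theta^1\le\gamma_T<2\kappa L$. For a small fixed $d>0$, the argument of $\pi$ in (4.4) therefore stays in a compact subset of $(0,2\kappa L)$ on $G\cap\{|X^1_t-y_t|\le d\}$. On this event,
$$\operatorname{dist}(\alpha^1_t,\{-L,0\})\ge c_1-C\eta-e^1_t$$
for some $c_1>0$. Its probability is bounded below by Lemma 4.2.

Consider also the event that $\sigma(W^1_s-W^1_t)\ge M$ for all $s\in[2t_1,T]$. It is independent of $\mathcal G_t$, and its probability is bounded below for each fixed $M$. If $M$ is large and both events occur, then $\psi_{\bar\tau}=L\gamma_{\bar\tau}\ge L\gamma_{t_1}$. Integrating over $t$ proves (4.10).

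On $G$ we have $1/g_{\bar\tau}-1/f_{\bar\tau}\ge\varrho/L^2$. Combine (4.6) with (4.8)–(4.10), multiply by $N^2$, and let $N\to\infty$. This gives $c_0\varrho r/L^2\le Cr^2$, which is false for small $r$. ∎

## 5. Revisiting the Weak Formulation

We prove Proposition 2.5 by the classical method of Friedman [7]. Let $O=\{x\in\mathbb R^N:\sum_jx_j>N\zeta\}$. Consider the system
$$\partial_tU^i+\tfrac{\sigma^2}2\sum_j\partial_{jj}U^i+H(P_i)-H(u(t,x_i))+\sum_{j\ne i}\pi(P_j)\,\partial_jU^i=0\quad\text{in }[0,T)\times O,$$
where $P_j=u(t,x_j)+\gamma_t+\partial_jU^j$, and $U=0$ at time $T$ and on $\partial O$.

Write $F(t,x,DU)$ for the nonlinear terms. It has linear growth in $DU$ and is Lipschitz on bounded sets of $DU$, uniformly in $(t,x)$. By odd reflection, the Dirichlet heat semigroup $S_t$ of $O$ satisfies $\|DS_t\varphi\|_\infty\le Ct^{-1/2}\|\varphi\|_\infty$. Consider the map
$$DU\mapsto\int_t^TDS_{s-t}F(s,\cdot,DU(s))\,ds$$
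in the norm $\sup_te^{-k(T-t)}\|DU(t)\|_\infty$. For large $k$ it preserves the unit ball. On that set it is a contraction in the norm with a still larger $k$.

We obtain a continuous solution $U$ with bounded gradient. By interior parabolic estimates, it lies in $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$. Extend it by zero outside $O$.

Let player $j$ use $\pi(P_j(t,X_t))$ before $\bar\tau$ and $a^-(t,X^j_t)$ afterwards. If player $i$ deviates to $a$, the Itô–Krylov formula under the resulting measure gives
$$J^i\ge\mathbb E\big[V(0,\iota^i)+U^i(0,\iota)\big]+\mathbb E\int_0^{\bar\tau}\big(\kappa a_t^2+P_ia_t-H(P_i)\big)\,dt,$$
with equality if she follows $a^-$ after $\bar\tau$. The integrand is nonnegative, and it vanishes for the proposed control. ∎

## 6. Concluding Remarks

Bubble riders sell faster before a crash than after it. Under (MA), with a constant or generic threshold and at least three traders, this behavior rules out pure open-loop equilibria. For pure liquidation with $m^*<\zeta$, the unavoidable regret has exact order $N^{-2}$. These results are consistent with the MFG existence theorem of [12]. They show that in these cases the MFG cannot be a limit of exact equilibria of the game from which it was derived, and that the choice between the strong and weak formulations matters.

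Two questions remain open. The first concerns a threshold with a fixed positive slope and large $N$. The running minimum in the burst rule then limits how long one trader can delay the crash, and our argument does not apply. The second is the order of $\varepsilon_N$ when buying is allowed, since $\omega(T)$ in Lemma 3.1 no longer tends to zero.

## Appendix A. Regularity Results

**Proof of Lemma 4.1.** The control set is compact, the diffusion coefficient is constant and nondegenerate, and the costs are smooth with polynomial growth. Under these conditions the value function is a classical solution of its Hamilton–Jacobi–Bellman equation, continuous up to time $T$ [6, Theorem VI.6.2].

The cost is jointly convex in the initial point and the control, so $V(t,\cdot)$ is convex. Also $V(t,x)-(c+\phi(T-t))x^2$ is an infimum of affine functions with uniformly bounded slopes, so it is concave and Lipschitz. This gives both bounds. Convexity also gives continuity of $u$ at time $T$.

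Differentiating the equation for $V$ yields the equation for $u$ in the sense of distributions. Its lower-order terms are locally bounded, so $u$ and $u_x$ are locally Hölder continuous. Interior Schauder estimates give $u\in C^{1,2}$. ∎

**Proof of Lemma 4.2.** By Lévy's theorem, the processes $B^j=\int_0^\cdot\operatorname{sgn}(X^j_s-x)\,dW^j_s$ are independent Brownian motions, independent of the initial inventories. Tanaka's formula and Skorokhod's reflection lemma give
$$|X^j_t-x|\le\max\Big\{\iota^j+M+Lt+\sigma B^j_t,\ \ \sup_{s\le t}\big(L(t-s)+\sigma(B^j_t-B^j_s)\big)\Big\}.$$
The right sides are i.i.d. Each is at most $d$ when $\iota^j$ is below a fixed bound and the time-reversed Brownian path stays near a line of sufficiently negative slope. The probability of this is bounded below for $t\in[t_*,T]$, which proves part 1.

For part 2, choose $t_1<T/2$ with $4Lt_1<\mathbb E\iota^1-\zeta$. The first two conditions in $G$ follow from a Chernoff bound for the lower tail of $\sum_j\iota^j$ and from Gaussian maximal inequalities.

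For the third, note that $0\le-a^-\le-a^+$ everywhere. Choose bounded points $x_t$ with $u(t,x_t)=\kappa L$. For a small fixed $d$, whenever $t\ge t_1$ and $|x-x_t|\le d$,
$$-a^-(t,x)\ge L/4,\qquad a^-(t,x)-a^+(t,x)\ge\min\{L/4,\ \gamma_{t_1}/(2\kappa)\}.$$
By part 1 and Hoeffding's inequality, at any given time a fixed positive fraction of the players lies in this interval, except with exponentially small probability. Take a union bound over a time grid of mesh at most $N^{-1/4}$. The second condition in $G$ and the uniform continuity of $a^\pm$ extend the estimate to all of $[t_1,T]$. ∎
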